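# Generic propulsion of the magneto-elastic Purcell swimmer in a weakly oscillating field: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a planar swimmer made of three magnetized links joined by springs, with drag given by resistive force theory and with a first link that plays the role of a head. Alouges, DeSimone, Giraldi and Zoppello showed, by symbolic computation, that for generic parameters a constant field with a small transverse oscillation drives this swimmer along the constant component. We give a short proof that can be checked by hand. Stability follows from the symmetry of two matrices, the displacement from the balance of forces, and the nondegeneracy condition from two linear combinations of three equations. Under that condition, the leading term of the displacement vanishes for at most one positive frequency.

## 1. Introduction

An external magnetic field is a convenient way to power a microscopic swimmer, since no motor has to be carried on board. Dreyfus et al. (2005) propelled a flexible magnetic filament in this way, and Roper et al. (2006) explained why its two ends must differ.

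Chains of rigid links, which go back to Purcell (1977), reduce the problem to ordinary differential equations. Gutman and Or (2014) computed the small-amplitude displacement of a magnetic swimmer with two links, and Alouges et al. (2015) introduced a model with $N$ links. For three links, Alouges et al. (2017) studied the field $(1,\epsilon\sin\omega t)$. They showed that the linearized motion converges to a periodic one. They also showed that the displacement per period is horizontal at order $\epsilon^2$, that it is nonzero for generic parameters and large $\omega$, and that it tends to zero as $\omega\to0$ and $\omega\to\infty$. Steering was taken up again by Zoppello et al. (2018), and Attanasi et al. (2025) carried out a similar expansion for a non-magnetic elastic swimmer.

The proof of Alouges et al. (2017) relies on computer algebra. It computes the linearized matrix, checks the Routh–Hurwitz inequalities, differentiates the translational velocity, finds the kernel of a skew-symmetric matrix, and expands a determinant. Our aim is to obtain the same result without these computations. We describe the swimmer by the heights of its four nodes instead of its angles. The drag matrix is then tridiagonal, and the oscillating field acts only on the two end nodes. The two unforced equations at the joints, with the vertical force balance, suffice to evaluate the coefficient that decides propulsion.

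The general tools are known. The dissipative structure of the $N$-link model is used by Alouges et al. (2025). Writing the thrust in terms of the drag anisotropy is classical (Gray and Hancock, 1955; Lauga and Powers, 2009). The idea of testing the displacement at high frequency is that of Alouges et al. (2017). What we add is the choice of coordinates for this problem and the elimination in Step 4 below.

Section 2 sets up the model. Section 3 states and proves the theorem, and Section 4 compares it with the original result.

## 2. Modeling

The swimmer has nodes $A_1,\dots,A_4$ and three links of length $L$. Link $i$ joins $A_i$ to $A_{i+1}$. It has midpoint $\mathbf c_i$, direction $\mathbf e_i=(\cos\theta_i,\sin\theta_i)$, normal $\mathbf n_i=(-\sin\theta_i,\cos\theta_i)$ and magnetic moment $M\mathbf e_i$, with $M>0$. The state consists of the position $\mathbf x=(x,y)=\mathbf c_2$ and the angles $\Theta=(\theta_1,\theta_2,\theta_3)$. Springs of stiffness $K>0$ act on the joint angles
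$$\alpha_2=\theta_1-\theta_2,\qquad \alpha_3=\theta_3-\theta_2 .$$

Link $i$ has parallel and perpendicular drag coefficients $\xi_i,\eta_i>0$. The first link is the head, and the other two satisfy $\xi_2=\xi_3=\xi$ and $\eta_2=\eta_3=\eta$. We put
$$r=\eta_1/\eta,\qquad \gamma_i=\eta_i-\xi_i,\qquad \gamma=\eta-\xi ,$$
and choose the units of length and time so that $L=1$ and $\eta=6$.

### 2.1 Equations of motion

The point $\mathbf P_i=\mathbf c_i+s\mathbf e_i$, $|s|\le\frac12$, feels the drag density $-\mathbf D_i\dot{\mathbf P}_i$, where $\mathbf D_i=\xi_i\mathbf I+\gamma_i\mathbf n_i\mathbf n_i^T$. In a uniform field $\mathbf H(t)$ the energy is
$$E=\frac K2(\alpha_2^2+\alpha_3^2)-M\sum_{i=1}^3\mathbf H\cdot\mathbf e_i .$$
Inertia is neglected, so that
$$\sum_{i=1}^3\int_{-1/2}^{1/2}\delta\mathbf P_i\cdot\mathbf D_i\dot{\mathbf P}_i\,ds=-\delta E\qquad\text{for every variation of }(\mathbf x,\Theta).\tag{1}$$
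A basis of variations is given by the two translations and by the rotations of links $i,\dots,3$ about $A_i$, for $i=1,2,3$. In this basis, (1) is the system of force and torque balances of Alouges et al. (2017).

Since each $\mathbf D_i$ is positive definite, so is the bilinear form on the left of (1). Hence $(\dot{\mathbf x},\dot\Theta)$ is a smooth function of $(\Theta,\mathbf H)$, and the angles obey a closed equation. Taking translations in (1) gives the force balance
$$\frac{d}{dt}\sum_i\xi_i\mathbf c_i=-\sum_i\gamma_i(\dot{\mathbf c}_i\cdot\mathbf n_i)\,\mathbf n_i .\tag{2}$$

## 3. Propulsion by a weak transverse oscillation

### 3.1 Two obstructions

Some condition on the drag coefficients is needed for the swimmer to move, as two known facts show. Neither is used in the proof of the theorem. The first, with its symmetry argument, is in Alouges et al. (2017). For the second see Becker et al. (2003) and Pak and Lauga (2011).

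**Proposition 1.** *Let $\mathbf H$ be continuous.*

*(a) If $\xi_1=\xi$, $\eta_1=\eta$ and $\alpha_2(0)=\alpha_3(0)$, then $\alpha_2=\alpha_3$ at all times and $\mathbf x$ is constant.*

*(b) If $\xi_i=\eta_i$ for all $i$, then a periodic motion of the angles produces no net displacement.*

*Proof.* (a) The map $(\mathbf x,\theta_1,\theta_2,\theta_3)\mapsto(2\mathbf x(0)-\mathbf x,\theta_3,\theta_2,\theta_1)$ preserves (1) and fixes the initial state. By uniqueness it fixes the whole solution. (b) By (2), $\sum_i\xi_i\mathbf c_i$ is constant. ∎

### 3.2 The periodic regime and its displacement

From now on
$$\mathbf H(t)=(1,\epsilon\sin\omega t),\qquad T=2\pi/\omega .$$
Define the positive numbers
$$a_2=r^2+13r+4,\qquad a_3=6r(r+2),$$
$$f=(M+2K)a_2+Ka_3,\qquad g=Ka_2+(M+2K)a_3,$$
and set
$$\kappa=\gamma\,r\,(2f+rg)-\gamma_1(2f+g).\tag{3}$$
As a function of $\xi_1$, $\kappa$ is affine with slope $2f+g>0$. So, whatever the other parameters are, the condition $\kappa\neq0$ excludes at most one value of $\xi_1$.

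**Theorem 2.** *Fix positive $K,M,\xi,\xi_1,\eta,\eta_1$ and $\omega$. For $|\epsilon|$ small enough, the following hold.*

*(i) The angle equation has a $T$-periodic solution $\Theta_\epsilon=O(\epsilon)$. It attracts exponentially every solution that starts in a neighbourhood of $\Theta=0$ independent of $\epsilon$.*

*(ii) Along this solution, the displacement over one period satisfies*
$$\Delta y=0,\qquad \Delta x=\epsilon^2C(\omega)+O(\epsilon^3),$$
*where*
$$C(\omega)=\frac{\pi\omega}{\xi_1+2\xi}\;\frac{c_0+c_1\omega^2}{(\omega^2+\lambda_1^2)(\omega^2+\lambda_2^2)(\omega^2+\lambda_3^2)},\tag{4}$$
*and the constants $\lambda_k>0$, $c_0$, $c_1$ do not depend on $\omega$. In particular, $C(\omega)\to0$ as $\omega\to0$ and as $\omega\to\infty$.*

*(iii) We have $c_1=\dfrac{M^2\kappa}{r^2(7r+8)^2}$. Hence, if $\kappa\ne0$, then $C$ has at most one positive zero, and it has the sign of $\kappa$ for large $\omega$.*

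*Proof.* **Step 1: linearization.** For $\epsilon=0$, the straight horizontal swimmer is an equilibrium. Near it we use as coordinates $x$ and the heights $\mathbf z=(z_1,\dots,z_4)^T$ of the nodes. To first order,
$$\theta_i=z_{i+1}-z_i,\qquad \alpha_2=2z_2-z_1-z_3,\qquad \alpha_3=z_2-2z_3+z_4 .\tag{5}$$
At the equilibrium, every point has horizontal velocity $\dot x$, and the vertical velocity is affine along each link. The quadratic form on the left of (1) is therefore $(\xi_1+2\xi)\dot x^2+\dot{\mathbf z}^T\mathbf B\dot{\mathbf z}$, where
$$\dot{\mathbf z}^T\mathbf B\dot{\mathbf z}=\sum_i\frac{\eta_i}{3}\big(\dot z_i^2+\dot z_i\dot z_{i+1}+\dot z_{i+1}^2\big),\qquad
\mathbf B=\begin{pmatrix}2r&r&0&0\\ r&2r+2&1&0\\0&1&4&1\\0&0&1&2\end{pmatrix}.$$
Up to a constant and terms of order $|\mathbf z|^4$, the energy is $\frac12\mathbf z^T\mathbf S\mathbf z-\epsilon M(z_4-z_1)\sin\omega t$. Here $\mathbf S$ is the symmetric matrix defined, through the linear forms (5), by
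$$\mathbf z^T\mathbf S\mathbf z=M(\theta_1^2+\theta_2^2+\theta_3^2)+K(\alpha_2^2+\alpha_3^2).\tag{6}$$
The terms of order $\epsilon$ in the motion, which we still denote by $x$ and $\mathbf z$, thus satisfy $\dot x=0$ and
$$\dot{\mathbf z}=\mathbf A\mathbf z+\mathbf b\sin\omega t,\qquad \mathbf A=-\mathbf B^{-1}\mathbf S,\qquad \mathbf B\mathbf b=M(-1,0,0,1)^T.\tag{7}$$

**Step 2: stability.** The matrix $\mathbf A$ is self-adjoint for the scalar product $\mathbf u^T\mathbf B\mathbf w$. By (6) it is nonpositive, and its kernel is spanned by the vertical translation $\mathbf 1=(1,1,1,1)^T$. The orthogonal complement of the kernel is
$$V=\{\mathbf z:\mathbf 1^T\mathbf B\mathbf z=0\}=\{\mathbf z: rz_1+(r+1)z_2+2z_3+z_4=0\}.$$
This space contains $\mathbf b$ and is invariant under $\mathbf A$, which has eigenvalues $-\lambda_1,-\lambda_2,-\lambda_3<0$ on it. The component of $\mathbf z$ along $\mathbf 1$ is constant in time, and (5) identifies $V$ with the space of angles. So the linearized angle equation is (7) on $V$, and all its solutions converge exponentially to
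$$\mathbf z(t)=-\mathbf A\mathbf v\sin\omega t-\omega\mathbf v\cos\omega t,\qquad \mathbf v=(\mathbf A^2+\omega^2\mathbf I)^{-1}\mathbf b .\tag{8}$$

Now consider the period map $\Theta(0)\mapsto\Theta(T)$ of the nonlinear equation. For $\epsilon=0$ it fixes $0$, with differential $e^{T\mathbf A}|_V$ of norm less than $1$. For small $\epsilon$ it is therefore a contraction of a fixed small ball into itself. By the implicit function theorem, its fixed point is smooth in $\epsilon$. This proves (i), and the term of order $\epsilon$ of the periodic motion is (8).

**Step 3: displacement.** Reflection in the $x$-axis, combined with a time shift of $T/2$, preserves (1). By uniqueness of the fixed point, $\Theta_\epsilon(t+T/2)=-\Theta_\epsilon(t)$. Hence $\dot y(t+T/2)=-\dot y(t)$, and $\Delta y=0$.

Over one period, all three midpoints advance by the same amount $\Delta x$. The horizontal component of (2) gives
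$$(\xi_1+2\xi)\,\Delta x=\sum_i\gamma_i\int_0^T(\dot{\mathbf c}_i\cdot\mathbf n_i)\sin\theta_i\,dt .$$
With $\mathbf z$ as in (8), we have
$$\dot{\mathbf c}_i\cdot\mathbf n_i=\tfrac\epsilon2(\dot z_i+\dot z_{i+1})+O(\epsilon^2),\qquad \sin\theta_i=\epsilon(z_{i+1}-z_i)+O(\epsilon^2).$$
The products $z_j\dot z_j$ integrate to zero. Thus $\Delta x=\epsilon^2C(\omega)+O(\epsilon^3)$, with
$$(\xi_1+2\xi)\,C(\omega)=\frac12\int_0^T\Omega(\mathbf z,\dot{\mathbf z})\,dt,\qquad \Omega(\mathbf u,\mathbf w)=\sum_{i=1}^3\gamma_i(u_{i+1}w_i-u_iw_{i+1}).$$
Since $\Omega$ is skew-symmetric, (8) gives $\Omega(\mathbf z,\dot{\mathbf z})=\omega^2\,\Omega(\mathbf v,\mathbf A\mathbf v)$. Write $\mathbf b=\mathbf b_1+\mathbf b_2+\mathbf b_3$ with $\mathbf A\mathbf b_k=-\lambda_k\mathbf b_k$. Then
$$(\xi_1+2\xi)\,C(\omega)=\pi\omega\,\Omega(\mathbf v,\mathbf A\mathbf v)=\pi\omega\sum_{j<k}\frac{(\lambda_j-\lambda_k)\,\Omega(\mathbf b_j,\mathbf b_k)}{(\omega^2+\lambda_j^2)(\omega^2+\lambda_k^2)} .$$
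Reducing to a common denominator gives (4), with $c_1=\Omega(\mathbf b,\mathbf A\mathbf b)$. This proves (ii).

**Step 4: the coefficient $c_1$.** Let
$$\mathbf p=\big(-(5r+4),\ 3r,\ -r(r+2),\ r(4r+5)\big)^T .$$
Then $\mathbf B\mathbf p=r(7r+8)(-1,0,0,1)^T$, so $\mathbf b=\frac{M}{r(7r+8)}\mathbf p$. It remains to show that $\Omega(\mathbf p,\mathbf q)=\kappa$, where $\mathbf q=\mathbf A\mathbf p$.

Differentiating (6) in $z_2$ and in $z_3$ gives
$$(\mathbf S\mathbf z)_2=(M+2K)\alpha_2+K\alpha_3,\qquad(\mathbf S\mathbf z)_3=-K\alpha_2-(M+2K)\alpha_3 .$$
At $\mathbf z=\mathbf p$, (5) gives $\alpha_2=a_2$ and $\alpha_3=a_3$. The two middle rows of $\mathbf B\mathbf q=-\mathbf S\mathbf p$ and the condition $\mathbf q\in V$ therefore read
$$\begin{aligned}
\text{(I)}\qquad& rq_1+(2r+2)q_2+q_3=-f,\\
\text{(II)}\qquad& q_2+4q_3+q_4=g,\\
\text{(III)}\qquad& rq_1+(r+1)q_2+2q_3+q_4=0 .
\end{aligned}$$
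On the other hand, by the definition of $\Omega$,
$$\Omega(\mathbf p,\mathbf q)=\gamma_1\big[3rq_1+(5r+4)q_2\big]+\gamma r\big[(r+2)(q_4-q_2)+(4r+2)q_3\big].$$
The first bracket is the combination $2\,\text{(I)}-\text{(II)}+\text{(III)}$, so it equals $-(2f+g)$. The second is $-2\,\text{(I)}+r\,\text{(II)}+2\,\text{(III)}$, so it equals $2f+rg$. Hence $\Omega(\mathbf p,\mathbf q)=\kappa$, and (iii) follows from (4). ∎

**Remark 3.** The model is invariant under rotations. Rotating the field and the initial state together therefore gives the same motion along any chosen direction.

## 4. Discussion

The condition $\kappa\ne0$ is the one behind the original proof. Indeed,
$$\frac{\kappa}{\eta}=\frac{\xi_1}{\eta}\,(2f+g)+r(r-1)\,g-\frac{r\xi}{\eta}\,(2f+rg),$$
with
$$\begin{aligned}
2f+g&=K(29r^2+113r+20)+M(8r^2+38r+8),\\
g&=K(13r^2+37r+4)+6Mr(r+2),\\
2f+rg&=K(13r^3+53r^2+80r+16)+M(6r^3+14r^2+26r+8).
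\end{aligned}$$
Up to a positive factor, this is the numerator of the high-frequency determinant in Section 3.2 of Alouges et al. (2017). In their arXiv version the term $\eta\eta_1(113K+38M)$ is printed outside the coefficient of $\xi_1$, to which it belongs. They conclude from the fact that this determinant is not identically zero, so their result, like ours, concerns generic parameters.

Some such restriction is unavoidable. The inequalities $\eta_1\ne\eta$ and $\xi_1\ne\xi$ alone allow isotropic drag on every link, and then Proposition 1(b) rules out propulsion.

Formula (3) also makes the condition easy to test, since
$$\kappa=2f\,(r\gamma-\gamma_1)+g\,(r^2\gamma-\gamma_1).$$
If $r\neq1$ and $\gamma\ne0$, then $\kappa$ can vanish only when $\gamma_1/\gamma$ lies strictly between $r$ and $r^2$. For example, suppose that head and tail have the same drag ratio, $\eta_1/\xi_1=\eta/\xi>1$. Then $\kappa=r(r-1)\gamma g$, which is nonzero for every $r\ne1$. If moreover $r>1$, then at large fixed frequency and small amplitude the swimmer moves tail first.

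Theorem 2 gives slightly more than the original analysis. The periodic regime is obtained for the nonlinear equations, and the transverse drift vanishes exactly. When $\kappa\neq0$, at most one frequency is exceptional, and by (4) the function $|C|$ attains a positive maximum on $(0,\infty)$. The theorem does not say whether $C$ vanishes identically when $\kappa=0$, and we do not address the controllability questions also discussed by Alouges et al. (2017).

## 5. Conclusion

In terms of the node heights, the linearized three-link swimmer is a symmetric dissipative system forced at its two ends. This gives stability directly and, with the force balance, the form of the displacement. Two linear combinations of three equations then show that, when $\kappa\ne0$, a sufficiently weak transverse oscillation propels the swimmer along the mean field at every frequency, with at most one exception.
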